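# Likelihood-Based Credal Networks: Convex Inference and a Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-based learning keeps all the quantifications of a Bayesian network whose normalised likelihood is at least $\alpha$. Inference over this set is a non-convex problem. For perfect networks, such as naive and tree-augmented naive ones, learned from $d$ complete records, we prove that a convex program gives the lower expectation of any nonnegative function within a factor $\alpha^{1/d}$, whatever the number of variables and states. The program is solvable in polynomial time whenever precise inference is. For functions with values in $[0,1]$ it is exact unless the imprecision is below $C_\alpha/d$, where $C_\alpha$ depends only on $\alpha$. The factor is optimal: achieving $\alpha^{\gamma/d}$ with $\gamma<1$ is NP-hard, even for independent Boolean variables and events with easy precise inference. For other topologies the positive results hold with $d$ replaced by a minimal parent count, provided this is positive. We also treat conditional inference, under assumptions on the counts or on the probability of the evidence. Finally, for correctly specified perfect networks, the convex bound is a finite-sample confidence bound whose level does not depend on the size of the network. The exact lower expectation lacks this property.

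**Keywords.** Likelihood-based learning, credal networks, credal classification, profile likelihood, computational complexity.

## 1 Introduction

A simple way to learn imprecise probabilities without a prior is to retain every model whose likelihood is at least a fraction $\alpha$ of the maximum. Antonucci, Cattaneo and Corani [1], building on [5], turned this idea into the *likelihood-based naive credal classifier*. They obtained the profile likelihood of the odds of two classes in closed form, by adding fictitious copies of the test instance to the counts of one class and removing them from the other. Classification with other topologies was considered in [2].

The formula in [1] relies on the odds being a ratio of products of parameters. This fails as soon as variables have to be summed out, as for a marginal probability, an expected utility, or a tree-augmented classifier with missing features. The general problem is to minimise a polynomial over a likelihood region.

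The theory of *credal networks* suggests that this should be hard. With separately specified local credal sets, inference is NP-hard in polytrees [7] and even in trees [12], and the approximation scheme of [13] requires both the treewidth and the number of states to be bounded. For likelihood regions, convex formulations are known in special cases. These include an unrestricted multinomial model [20] and upper class probabilities under shifts of the logits [10], for which the corresponding lower bounds are reported to be non-convex. Similarly, [16] treats the logarithmic loss over parametric divergence balls. We are not aware of a guarantee covering arbitrary queries in structured models.

We show that the device of modified counts in [1, 5] yields one. In suitable coordinates, the likelihood of a perfect network stays log-concave after deleting $d$ copies of *any* record, although the counts may become negative. It follows that the likelihood-based credal set is convex up to a contamination of size $1-\alpha^{1/d}$. This quantity is the exact threshold between polynomial-time and NP-hard approximation. The same contamination makes the inferences statistically reliable in any dimension.

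Some ingredients are known. Perfect networks are exponential families [11], and dropping their normalisation constraints is a standard route to concavity [18]. Relaxing normalisation to obtain a geometric program was used in [6] to find feasible parameters of Markov decision processes. Our hardness proof follows the idea that maximising a norm over a polytope is inapproximable [4].

Section 2 fixes the notation. Section 3 introduces the convex credal set and determines the complexity of inference. Conditioning and classification are discussed in Section 4, and reliability in Section 5. Section 6 concludes, and the appendix contains the proofs.

## 2 Likelihood-Based Learning of Bayesian Networks

Let $X_1,\dots,X_m$ be finite variables, forming the nodes of a directed acyclic graph in topological order. The parents of $X_j$ are denoted by $\Pi_j$, and $\{X_j\}\cup\Pi_j$ is its *family*. A *row* is a pair $r=(j,\pi_j)$, and its *entries* are the triples $i=(j,\pi_j,x_j)$. A quantification $\theta\in\Theta$ assigns a mass function to each row. A joint state $\mathbf x$ *uses* one row and one entry for each node, and $P_\theta(\mathbf x)$ is the product of the values $\theta_i$ of these entries.

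The data $\mathcal D$ consist of $d\ge1$ complete records. The counts $n_r$ and $n_i$ are the numbers of records using $r$ and $i$. Fix $\alpha\in(0,1)$ and put

$$lik(\theta):=\frac{P_\theta(\mathcal D)}{P_{\hat\theta}(\mathcal D)},\qquad \ell:=-\log lik,\qquad \kappa:=\log\frac1\alpha,$$

where $\hat\theta$ is a maximum-likelihood quantification. Unlike [1], we do not include a test instance in the likelihood. The *$\alpha$-cut* is $\Theta_\alpha:=\{\theta: lik(\theta)\ge\alpha\}$, and the lower expectation of a function $f$ of the joint state is

$$\underline E(f):=\min_{\theta\in\Theta_\alpha}E_\theta(f). \tag{1}$$

We write $\underline P(A)$ when $f$ is the indicator of $A$. Adding a constant reduces the general case to $f\ge0$, and upper expectations are obtained by conjugacy.

We call a node $X_j$ *covered* if $\Pi_j$ is contained in the family of one of its parents, denoted by $X_{h(j)}$. Roots are not covered. Let $\mathcal U$ be the set of rows of the uncovered nodes, and define

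$$\nu:=\min_{r\in\mathcal U}n_r. \tag{2}$$

A network is *perfect* if the parents of each node are pairwise adjacent. Every non-root is then covered by its last parent, so $\nu=d$, however many counts are zero. Naive and tree-augmented naive classifiers [8] are perfect, and every decomposable model has a perfect representation [11].

## 3 A Convex Likelihood-Based Credal Set

Assume $\nu\ge1$ throughout this section. We let each quantification spend its excess of likelihood over $\alpha$ on a contamination:

$$\mathbf K_\alpha:=\{cP_\theta+(1-c)Q:\ \theta\in\Theta,\ c\in[0,1],\ c^\nu\, lik(\theta)\ge\alpha\},$$

where $Q$ ranges over all joint mass functions. The weight of $Q$ is at most $\kappa/\nu$. For a perfect network, this is comparable to the effect of $\kappa$ hidden instances in the imprecise Dirichlet model [19]. For $f\ge0$, define

$$L(f):=\min_{\theta\in\Theta_\alpha}\Big(\frac{\alpha}{lik(\theta)}\Big)^{1/\nu}E_\theta(f). \tag{3}$$

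When $\min f=0$, this is the lower expectation of $f$ with respect to $\mathbf K_\alpha$.

**Theorem 1.** *If $\nu\ge1$, the set $\mathbf K_\alpha$ is closed and convex. For each $f\ge0$, an explicit change of variables turns (3) into a convex program with one variable for each entry, and*

$$\alpha^{1/\nu}\,\underline E(f)\le L(f)\le\underline E(f). \tag{4}$$

### 3.1 Exact Inference

The second inequality in (4) is an equality under mild conditions.

**Theorem 2.** *Let $\nu\ge1$ and $C_\alpha:=\kappa\,(4+2\kappa+e/\alpha)$. Then $L(f)=\underline E(f)$ in each of the following cases:*

*(a) $0\le f\le1$ and $E_{\hat\theta}(f)-\underline E(f)>C_\alpha/\nu$;*

*(b) the network is perfect, $f\ge0$, and there are a variable $X_j$ and a state $x_j$ such that $f$ vanishes whenever $X_j=x_j$.*

For the default threshold $\alpha=0.75$ of [1], we have $C_\alpha<2.4$. In a perfect network, inference is therefore exact once the imprecision exceeds $2.4/d$, whereas its order in regular problems is $d^{-1/2}$. Case (b) includes the lower probability of any observation of some of the variables.

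**Example 1.** *Call* balanced *a model with no arcs, variables in $\{-1,1\}$, and all entry counts equal to $d/2$. With $\delta_j:=E_\theta(X_j)$, its likelihood is $\prod_j(1-\delta_j^2)^{d/2}$. For $m=3$, the event $X_1X_2X_3=1$ has probability $(1+\delta_1\delta_2\delta_3)/2$. Problem (1) has four isolated minimisers and value $\frac12[1-(1-\alpha^{2/(3d)})^{3/2}]$. The convex program is stationary at $\hat\theta$, so its value is the smaller number $\frac12\alpha^{1/d}$. Some condition is thus needed for exactness.*

### 3.2 Computational Complexity

We say that *precise inference is tractable* for a class of networks and functions if the numbers $E_\theta(f)$, for rational $\theta$, are rational and computable in polynomial time. This holds for marginal probabilities in networks of bounded treewidth, with any number of states.

**Theorem 3.** *Suppose that $\nu\ge1$, $0\le f\le1$, and precise inference is tractable. Given rational $\alpha,\varepsilon\in(0,1)$, one can find a rational $\theta\in\Theta_\alpha$ at which the objective of (3) is at most $e^\varepsilon L(f)$, in time polynomial in the input size and in $\log(1/\varepsilon)$.*

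The output yields the enclosure

$$e^{-\varepsilon}\big(\alpha/lik(\theta)\big)^{1/\nu}E_\theta(f)\le\underline E(f)\le E_\theta(f).$$

The factor in (4) cannot be improved by any efficient method, unless P = NP. To state this, recall that a *read-once branching program* is an acyclic decision diagram in which no path reads a variable twice. For independent variables, the probability of the event it describes is computed in one pass over the diagram.

**Theorem 4.** *Fix a rational $\alpha\in(0,1)$, an even $d\ge2$, and $\gamma\in[0,1)$. Given a balanced model with $d$ records and an event $A$ described by a read-once branching program, it is NP-hard to compute a number $z$ with*

$$\alpha^{\gamma/d}\,\underline P(A)\le z\le\underline P(A).$$

Balanced models have $\nu=d$. Hence, by Theorem 3, the same task is polynomial for every $\gamma>1$.

## 4 Conditioning and Classification

For a nonempty event $B$, let $\underline E(f|B):=\min_{\theta\in\Theta_\alpha}E_\theta(f|B)$. Let $n_B$ be the least count of an entry used by some element of $B$. Let $k\le m$ be the number of nodes whose family is not constant on $B$.

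**Theorem 5.** *Let $s>0$ be a rational number such that either*

*(a) the network is perfect and $s\le d\,\underline P(B)$, or*

*(b) the network is arbitrary, $n_B\ge1$, and $s\le n_B\,e^{-1-\kappa/n_B}/(k+1)$.*

*For $0\le f\le1$, minimising $(\alpha/lik(\theta))^{1/s}E_\theta(f|B)$ over $\Theta_\alpha$ is, after a change of variables, a convex program. Its value lies between $\alpha^{1/s}\underline E(f|B)$ and $\underline E(f|B)$. If precise inference is tractable for $I_B$ and $fI_B$, it can be solved as in Theorem 3, with $s$ as part of the input.*

In classification, let $B$ say that the class is $c'$ or $c''$ and that the observed features have their observed values. Any of the features may be unobserved. Then $c'$ dominates $c''$ if and only if $\underline P(c'|B)>\frac12$. Theorem 5 gives a test that never asserts a false dominance, and detects every dominance with $\underline P(c'|B)>\frac12e^\varepsilon\alpha^{-1/s}$.

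Case (b) allows exponentially rare evidence, and is accurate when the relevant counts are large compared with $m$. For general events, this requirement cannot be relaxed to any smaller power of $m$.

**Theorem 6.** *Fix a rational $\alpha\in(0,1)$ and $\varepsilon\in(0,\frac12)$. Given a balanced model with counts $d/2\ge m^{1-\varepsilon}$ and events $A,B$ described by read-once branching programs, it is NP-hard to distinguish $\underline P(A|B)\le\varepsilon$ from $\underline P(A|B)\ge1-\varepsilon$.*

## 5 Statistical Reliability

Likelihood-based intervals are often read as confidence intervals. With many variables this reading can fail completely.

**Example 2.** *Let $d$ be fixed, let the network have no arcs, and let the data come from $m$ independent fair Boolean variables. Let $A$ be the event that not all of them are true. A number $J\approx2^{-d}m$ of the variables are never true in the data. On $\Theta_\alpha$ their chances sum to at most $\kappa/d$, so $1-\underline P(A)\le(\kappa/(dJ))^J$. With probability tending to one as $m\to\infty$, this is less than $2^{-m}$, and $\underline P(A)$ exceeds the true probability of $A$.*

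Replacing $\underline E$ by $L$ removes the problem.

**Theorem 7.** *Let the network be perfect, let the records be drawn independently from $P_{\theta_0}$ with $\theta_0\in\Theta$, and let $f\ge0$ be fixed. Denote by $\mathbb E$ and $\mathbb P$ expectation and probability over the data. Then*

$$\mathbb E\Big[\inf_{\theta:\,lik(\theta)>0}\frac{E_\theta(f)^d}{lik(\theta)}\Big]\le E_{\theta_0}(f)^d \tag{5}$$

*and*

$$\mathbb P\big(L(f)>E_{\theta_0}(f)\big)\le\alpha\,(4+3\kappa\log d). \tag{6}$$

Neither bound involves the number of variables, the number of states, or the size of the true chances. For a model without independence assumptions, Ming et al. [15] prove the analogue of (6) with right-hand side $\alpha$. Theorem 7 loses a logarithmic factor but covers every decomposable model. Its proof exchanges infima and expectations one variable at a time, as in [14].

## 6 Conclusions and Outlooks

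For perfect networks learned from complete data, likelihood-based lower expectations reduce to polynomially many precise inferences up to the factor $\alpha^{1/d}$, and no smaller exponent is achievable unless P = NP. This slack also suffices for a finite-sample guarantee in any dimension.

The convexity argument extends beyond finite networks. In a canonical exponential family with bounded likelihood, $\log p_w(\mathbf x)+\ell(w)/d$ is affine in the natural parameter $w$. The convex program and (4) therefore hold there with $\nu=d$, for instance with Gaussian features.

Three questions are left open. Theorem 6 uses general events, so it does not settle classification with ordinary missing features and small counts. We do not know whether the factor $\log d$ in (6) is necessary. Finally, incomplete training records, including the unlabelled instance used in [1], are not covered.

## Appendix

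We write $F(\theta):=E_\theta(f)$ and $G:=\log F+(\ell-\kappa)/\nu$, so that $\log L(f)=\min_{\Theta_\alpha}G$. The case $f\equiv0$ is trivial and is excluded. Three preliminary facts are used repeatedly.

First, $\ell$ is convex in $\theta$. Mixing $\hat\theta$ with a small multiple of the uniform rows gives a strictly positive $\theta^\circ$ with $\ell(\theta^\circ)\le\kappa/2$. Hence the strictly positive quantifications are dense in $\Theta_\alpha$.

Second, let $\psi(u):=u-1-\log u\ge0$, and put $u_i:=\theta_i/\hat\theta_i$ when $n_i>0$. In each row we have $\sum_in_iu_i\le n_r$. Therefore, on $\Theta_\alpha$,

$$\sum_{i:\,n_i>0}n_i\psi(u_i)\le\ell(\theta)\le\kappa,\qquad\text{and so}\qquad u_i\ge e^{-1-\kappa/n_i}\ge\alpha/e. \tag{7}$$

Third, if $\nu\ge1$ and $P_{\hat\theta}(\mathbf x)>0$, then $\mathbf x$ uses only entries with positive count. This follows by induction on $j$. The row used at $X_j$ has positive count, either because it is in $\mathcal U$ or because the entry used at $X_{h(j)}$ has positive count. In such a row, $\hat\theta_i>0$ implies $n_i>0$. In particular, $P_{\hat\theta}$ does not depend on the choice of $\hat\theta$.

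**Proof of Theorem 1.** Let $w$ assign a real number to each entry. For $j=m,\dots,1$ define

$$v_j(x_j,\pi_j):=w_{(j,\pi_j,x_j)}+\sum_{j':\,h(j')=j}a_{(j',\pi_{j'})},\qquad a_{(j,\pi_j)}:=\log\sum_{x_j}e^{v_j(x_j,\pi_j)}.$$

This makes sense because $(x_j,\pi_j)$ determines $\pi_{j'}$ when $h(j')=j$. By induction, each $a_r$ is a convex and nondecreasing function of $w$.

Let $\theta(w)$ have entries $\exp(v_j(x_j,\pi_j)-a_{(j,\pi_j)})$. If $w=\log\theta$, then all the $a_r$ vanish and $\theta(w)=\theta$. Thus every strictly positive quantification is obtained. We write $P_w$, $\ell(w)$, and so on.

In $\log P_w(\mathbf x)$, the terms $a_r$ of the covered nodes cancel. Hence

$$\log P_w(\mathbf x)=\sum_{i\text{ used by }\mathbf x}w_i-\sum_{r\in\mathcal U\text{ used by }\mathbf x}a_r(w), \tag{8}$$

$$\ell(w)=\text{const}-\sum_in_iw_i+\sum_{r\in\mathcal U}n_ra_r(w). \tag{9}$$

So $\ell$ is convex, and $W_\alpha:=\{w:\ell(w)\le\kappa\}$ is a convex set. In $\log P_w(\mathbf x)+\ell(w)/\nu$, the coefficient of each $a_r$ with $r\in\mathcal U$ is at least $n_r/\nu-1\ge0$. Therefore

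$$q_{\mathbf x}(w):=\big(\alpha/lik(w)\big)^{1/\nu}P_w(\mathbf x)$$

is log-convex for each $\mathbf x$. Nonnegative combinations of log-convex functions are log-convex, so $G(w)=\log\sum_{\mathbf x}f(\mathbf x)q_{\mathbf x}(w)$ is convex. By density, $\log L(f)=\inf_{W_\alpha}G$. Inequality (4) holds because $\alpha\le lik\le1$ on $\Theta_\alpha$.

Finally, consider the mass functions $P$ for which some $w\in W_\alpha$ satisfies $P(\mathbf x)\ge q_{\mathbf x}(w)$ for all $\mathbf x$. They form the projection of a convex set. This projection is a dense subset of the compact set $\mathbf K_\alpha$, which is therefore convex. □

For a perfect network, every $\mathbf x$ uses all the rows in $\mathcal U$, and (8) becomes

$$P_w(\mathbf x)\propto\exp\sum_{i\text{ used by }\mathbf x}w_i. \tag{10}$$

**Proof of Theorem 2.** (a) Let $P_\theta(r)$ be the probability that row $r$ is used. We first show that

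$$P_\theta(r)\le2(\kappa+n_r)/\nu\qquad\text{for all }\theta\in\Theta_\alpha. \tag{11}$$

Take $w\in W_\alpha$, and obtain $w'$ by subtracting 1 from all the entries of $r$. Put $\Delta:=\sum_{r'\in\mathcal U}(a_{r'}(w)-a_{r'}(w'))$, a sum of nonnegative terms. By (9), $0\le\ell(w')\le\kappa+n_r-\nu\Delta$. By (8),

$$1=\sum_{\mathbf x}P_{w'}(\mathbf x)\le e^\Delta\big(1-(1-e^{-1})P_w(r)\big)\le e^{\Delta-P_w(r)/2}.$$

These two inequalities and density give (11).

Let $\theta^*$ be a minimiser of (3). If $F(\theta^*)=0$ or $lik(\theta^*)=\alpha$, then $L(f)=F(\theta^*)\ge\underline E(f)$ and we are done. Suppose that neither holds.

Choose $\hat\theta$ equal to $\theta^*$ on the rows with zero count. Put $\zeta:=\theta^*-\hat\theta$ and $\theta^t:=\hat\theta+t\zeta$, and regard $F$ and $\ell$ as functions of $t$. Since $\theta^*_i=0$ implies $\hat\theta_i=0$, and $\ell(\theta^*)<\kappa$, we have $\theta^t\in\Theta_\alpha$ for $t\in[0,1]$ and for $t$ slightly above 1. Stationarity of $G$ at $t=1$ gives $-F'(1)=F(1)\ell'(1)/\nu$. The elementary inequality $\psi(1/u)\le\psi(u)/\min(u,1)$, together with (7) at $\theta^*$, gives

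$$\ell'(1)=\sum_{i:\,n_i>0}n_i\Big(\frac1{u_i}-1\Big)=\ell(\theta^*)+\sum_{i:\,n_i>0}n_i\psi(1/u_i)\le\kappa\,(1+e/\alpha).$$

For $t\in(0,1]$, let $\xi_j$ be the value of $\zeta_i/\theta^t_i$ at the entry used at $X_j$. Entries with $\theta_i^t=0$ have $\zeta_i=0$ and are omitted. Under $P_{\theta^t}$ the $\xi_j$ are martingale differences. Since $0\le f\le1$,

$$F''(t)=E_{\theta^t}\Big[f\Big(\big(\textstyle\sum_j\xi_j\big)^2-\sum_j\xi_j^2\Big)\Big]\le\sum_jE_{\theta^t}(\xi_j^2)=\sum_rP_{\theta^t}(r)\sum_{i\in r}\frac{\zeta_i^2}{\theta^t_i}.$$

Only rows with $n_r\ge1$ contribute, and for these (11) gives $P_{\theta^t}(r)\le2(1+\kappa)n_r/\nu$. Moreover,

$$\int_0^1t\sum_{i\in r}\frac{\zeta_i^2}{\theta_i^t}\,dt=\sum_{i\in r}\hat\theta_i\log\frac{\hat\theta_i}{\theta_i^*},$$

and these quantities, weighted by $n_r$, sum to $\ell(\theta^*)\le\kappa$. Therefore

$$F(0)-F(1)=\int_0^1tF''(t)\,dt-F'(1)\le\frac{2\kappa(1+\kappa)+\kappa(1+e/\alpha)}{\nu}.$$

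Also $F(1)-\underline E(f)\le F(1)-L(f)\le1-\alpha^{1/\nu}\le\kappa/\nu$. Adding the two bounds gives $E_{\hat\theta}(f)-\underline E(f)\le C_\alpha/\nu$, contrary to the hypothesis.

(b) Take $w\in W_\alpha$, and obtain $w^t$ by adding $t\ge0$ to all the entries of node $j$ with state $x_j$. Put $Z_t:=1+(e^t-1)P_w(X_j=x_j)$, and let $n(x_j)$ be the number of records with $X_j=x_j$. By (10),

$$F(w^t)=F(w)/Z_t,\qquad \ell(w^t)=\ell(w)-t\,n(x_j)+d\log Z_t.$$

As $\nu=d$, it follows that $G(w^t)\le G(w)$. If $\ell(w^t)=\kappa$ for some $t$, then $\underline E(f)\le F(w^t)=e^{G(w^t)}\le e^{G(w)}$. Otherwise $w^t\in W_\alpha$ for all $t$, and $\underline E(f)=0$ because $Z_t\to\infty$. Taking the infimum over $w$ gives $\underline E(f)\le L(f)$. □

**Proof of Theorem 3.** Here "poly" denotes a polynomial in the input size and $\log(1/\varepsilon)$. If $F(\hat\theta)=0$, return $\hat\theta$. Otherwise $F(\hat\theta)\ge2^{-\text{poly}}$, since it is a rational number computed in polynomial time. By (7) and the third preliminary fact, $F\ge F_0:=(\alpha/e)^mF(\hat\theta)\ge2^{-\text{poly}}$ on $\Theta_\alpha$.

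Let $\theta^*$ be a minimiser of (3), and put $\theta':=(1-\sigma)\theta^*+\sigma\theta^\circ$. The entries of $\theta^\circ$ can be taken to be at least $2^{-\text{poly}}$. Convexity of $\ell$ gives $\ell(\theta')\le\kappa-\sigma\kappa/2$ and $\ell(\theta')\le\ell(\theta^*)+\sigma\kappa$. Coupling the two networks node by node gives $|F(\theta')-F(\theta^*)|\le m\sigma$. Hence

$$G(\theta')\le G(\theta^*)+\sigma(m/F_0+\kappa/\nu)\le\log L(f)+\varepsilon/4$$

for a computable $\sigma\ge2^{-\text{poly}}$.

The partial derivatives of $\log P_w(\mathbf x)$ lie in $[-1,1]$. Indeed, each $w_i$ affects the terms $a_r$ of only one uncovered node, with derivatives in $[0,1]$. Consequently there is a ball $S$ around $\log\theta'$, of radius $2^{-\text{poly}}$, on which

$$\ell\le\kappa-\sigma\kappa/4\qquad\text{and}\qquad G\le\log L(f)+\varepsilon/2.$$

It lies in a ball of polynomial radius around the origin.

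Run the ellipsoid method from the latter ball. At a centre $w$ with $\ell(w)>\kappa-\sigma\kappa/8$, cut with $\nabla\ell(w)$. At any other centre, record $w$ and cut with $\nabla G(w)$. As long as no recorded centre has $G\le\log L(f)+3\varepsilon/4$, convexity implies that every cut retains $S$. By the decrease in volume, this can last only polynomially many steps. We return a rational rounding of $\theta(w)$ for the best recorded centre.

Since $F$ is affine in each row, its derivatives are obtained from polynomially many precise inferences. All the comparisons above have margins $2^{-\text{poly}}$, so the standard finite-precision implementation [9] applies. Note that the convexity of $G$ was used only on $W_\alpha$. □

**Preliminaries for Theorems 4 and 6.** In a balanced model, put $R^2:=2\kappa/d$. The cut is defined by $-\sum_j\log(1-\delta_j^2)\le R^2$. On it, $\sum_j\delta_j^2\le\kappa$ and $\delta_j^2\le1-\alpha$. Hence, for coefficients $|c_j|\le1$,

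$$\log E_\theta\prod_j(1+c_jX_j)=\sum_jc_j\delta_j+O(1), \tag{12}$$

with a constant depending only on $\alpha$. Conversely, $\delta$ is eventually in the cut if $\max_j|\delta_j|\to0$ and $\sum_j\delta_j^2\le\lambda R^2$ for a fixed $\lambda<1$. Asymptotic notation refers to the size of the instance being reduced.

The variables will be grouped in disjoint *blocks*. For a scale $M$, the *coordinate* of a block is $y:=M^{-1}\sum_j\delta_j$, where the sum is over the block. Consider a constraint $\langle c,y\rangle\le\beta$ on the coordinates, with coefficients in $\{0,\pm1\}$. Its *barrier* is the function $2^{-z}\prod_j(1+c_jX_j)$, where $c_j$ is the coefficient of the block containing $X_j$, and $z$ is an integer within 1 of $M\beta/\log2$. By (12), the expectation of the barrier on the cut is

$$\exp\big(M(\langle c,y\rangle-\beta)+O(1)\big). \tag{13}$$

We also need to convert functions into events. Call $g\ge0$ *realisable* if, for a known integer $z$, the function $2^{-z}g$ is the acceptance probability of a polynomial-size read-once branching program that may toss fair coins. The functions $1-X_jX_{j'}$ and $1+\rho X_j$, for dyadic $\rho\in[-1,1]$, are realisable. Products over disjoint sets of variables are realised by concatenation. Sums with coefficients that are powers of two are realised by using coins to select a summand and to equalise the scale factors. The functions below are obtained by a bounded nesting of these operations, with exponents of polynomial magnitude, and so are realisable.

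Let $N$ be a polynomial bound on the number of coin nodes, at least as large as the instance. Replace each coin by the parity of $\lceil\log^2N\rceil$ new variables of the balanced model. On the cut, such a parity has bias at most $(1-\alpha)^{(\log^2N)/2}=o(1/N)$. The resulting deterministic program describes an event $A$ with

$$P_\theta(A)=(1+o(1))\,2^{-z}E_\theta(g)\qquad\text{uniformly on the cut.} \tag{14}$$

**Proof of Theorem 4.** We use the hardness of Label Cover, a consequence of the PCP and parallel repetition theorems [3, 17]. An instance is a biregular bipartite graph with sides $U,V$ and, for each edge $uv$, a map $p_{uv}$ from the labels of $u$ to those of $v$. A labelling satisfies $uv$ if $p_{uv}$ sends the label of $u$ to the label of $v$. For each $\varepsilon>0$, with label sets of constant size, it is NP-hard to distinguish satisfiable instances from those in which no labelling satisfies more than a fraction $\varepsilon$ of the edges.

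Fix $\lambda\in(0,1)$ and $\varepsilon>0$ with $\lambda^2-\varepsilon>\gamma$. Let $b$ be the least power of two exceeding the fourth power of the instance size. Put $M:=R\sqrt{2b/|V|}$ and $\eta:=M^{-1/2}$.

For each $u\in U$ and label $l'$, take a block of $b^2$ variables, with coordinate $y_{ul'}$. For each $v\in V$ and label $l$, take a block of $2b$ variables $X_{vl,j},X'_{vl,j}$, $j\in\mathbb Z_b$, with coordinate $y_{vl}$. Consider the constraints

$$y\ge0,\qquad\sum_{l'}y_{ul'}\le1,\qquad\sum_ly_{vl}\le1,\qquad y_{vl}\le\sum_{l':\,p_{uv}(l')=l}y_{ul'}, \tag{15}$$

the last one for each edge $uv$ and label $l$. Let $g_1$ be the sum of the barriers of these constraints, each relaxed by $\eta$. Put $g:=g_0+g_1$, where

$$g_0:=\prod_{v,l}\ \frac1b\sum_{t\in\mathbb Z_b}\ \prod_{j\in\mathbb Z_b}\big(1-X_{vl,j}X'_{vl,j+t}\big).$$

*Satisfiable instances.* Give coordinate $\lambda$ to the blocks of a satisfying labelling, with $\delta$ constant on each block, and set $\delta=0$ elsewhere. Then

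$$\sum_j\delta_j^2=\lambda^2M^2\Big(\frac{|V|}{2b}+\frac{|U|}{b^2}\Big)=(\lambda^2+o(1))R^2,$$

so $\delta$ is in the cut. The constraints (15) hold. By (13), each of the polynomially many barriers has expectation $O(e^{-\sqrt M})$, and thus $E_\theta(g_1)=o(1)$. Moreover,

$$E_\theta(g_0)=\Big(1-\frac{\lambda^2M^2}{4b^2}\Big)^{b|V|}\le e^{-\lambda^2R^2/2}=\alpha^{\lambda^2/d}.$$

*Instances of value at most $\varepsilon$.* Take any $\theta$ in the cut. If some constraint in (15) is violated by more than $2\eta$, then (13) gives $E_\theta(g_1)\ge1$ for large instances.

Otherwise, divide the positive parts of the coordinates by $1+O(\eta)$, complete them to distributions on the labels of each vertex, and draw the labels independently. By the last constraint, an edge $uv$ is satisfied with probability at least $\sum_ly_{vl}^2-O(\eta)$. By regularity,

$$\sum_{v,l}y_{vl}^2\le(\varepsilon+o(1))|V|.$$

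Now apply the arithmetic-geometric mean inequality to the averages over $t$. Use also $\log(1-x)\ge-x-O(x^2)$ for $|x|\le1-\alpha$, and $SS'\le(S+S')^2/4$ for the sums $S,S'$ of the biases in the two halves of a block. This gives

$$\log E_\theta(g_0)\ge\frac1b\sum_{v,l}\sum_{j,j'}\log(1-\delta_{vl,j}\delta'_{vl,j'})\ge-\frac{M^2}{4b}\sum_{v,l}y_{vl}^2-O(1/b)\ge-\frac{\varepsilon R^2}2-o(1).$$

By (14), $2^z\underline P(A)$ is at most $\alpha^{\lambda^2/d}+o(1)$ for satisfiable instances, and at least $\alpha^{\varepsilon/d}-o(1)$ for those of value at most $\varepsilon$. As $\lambda^2>\gamma+\varepsilon$, an approximation within $\alpha^{\gamma/d}$ distinguishes the two cases. □

**Proof of Theorem 5.** The bounds on the value follow from $\alpha\le lik\le1$. For convexity, it suffices to prove

$$(\log P_w(\mathbf x|B))''\ge-\ell''/s \tag{16}$$

for all $\mathbf x\in B$ and $w\in W_\alpha$, where primes denote derivatives along an arbitrary direction $\zeta$. The objective is then a nonnegative combination of functions that are log-convex on $W_\alpha$.

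(a) Let $T(\mathbf x)$ be the sum of the $\zeta_i$ used by $\mathbf x$. By (10), $\ell''=d\operatorname{Var}_w(T)$ and $(\log P_w(\mathbf x|B))''=-\operatorname{Var}_w(T|B)$. The law of total variance gives $\operatorname{Var}_w(T)\ge P_w(B)\operatorname{Var}_w(T|B)$, and (16) follows.

(b) Here we parametrise each row separately, by $\theta_i\propto e^{w_i}$. Put $\xi_i:=(\log\theta_i)'$ and $V_r:=\sum_{i\in r}\theta_i\xi_i^2$. Then $(\log\theta_i)''=-V_r$ for $i\in r$, and $\ell''=\sum_rn_rV_r\ge0$.

Let $\Lambda(\mathbf x)$ be the sum of $\log\theta_i$ over the entries used by $\mathbf x$ at the $k$ nodes whose family is not constant on $B$. The other nodes cancel from $P_w(\mathbf x|B)$, so

$$(\log P_w(\mathbf x|B))''=\Lambda''(\mathbf x)-E_w(\Lambda''|B)-\operatorname{Var}_w(\Lambda'|B)\ge\Lambda''(\mathbf x)-\max_B(\Lambda')^2.$$

By (7), every entry $i\in r$ used in $B$ satisfies $n_r\theta_i=n_iu_i\ge(k+1)s$. Hence, over the $k$ entries of any element of $B$,

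$$\sum V_r/\theta_i\le\frac{\ell''}{(k+1)s}.$$

The sum on the left bounds $-\Lambda''$. By the Cauchy–Schwarz inequality and $\xi_i^2\le V_r/\theta_i$, $k$ times this sum bounds $(\Lambda')^2$. This proves (16).

In both cases, (7) shows that $P_\theta(B)$ and $E_\theta(fI_B)$ are, on the cut, at least $(\alpha/e)^m$ times their values at $\hat\theta$. The estimates in the proof of Theorem 3 apply to each of them, so the same algorithm works. □

**Proof of Theorem 6.** Take a 3-SAT formula with $p$ variables and distinct clauses, each on three distinct variables. Put $d:=2p^K$, for a constant $K$ chosen below, and $M:=p^3$. For each variable $v$, take a block of $b:=\lceil4pM^2/R^2\rceil$ variables, with coordinate $y_v$.

The constraints are $\pm y_v\le1$ and, for each clause, that the sum of its three signed coordinates is at least $-1$. Let $\Delta\ge0$ be the largest violation, with $\Delta=0$ if there is none. Let $g_1$ be 1 plus the sum of the barriers. With $\rho$ a power of two in $(\frac1{2p},\frac1p]$, put

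$$g_2:=2^{-z}\prod_v\Big[\prod_{j\in v}(1+\rho X_j)+\prod_{j\in v}(1-\rho X_j)\Big],$$

where $z$ is an integer within 1 of $\rho M(p-1)/\log2$. By (12) and (13), uniformly on the cut,

$$\log\frac{E_\theta(g_1)}{E_\theta(g_2)}=M\Delta-\rho M\Big(\sum_v|y_v|-p+1\Big)+O(p). \tag{17}$$

A satisfying assignment $y\in\{\pm1\}^p$, with $\delta$ constant on blocks, has $\sum_j\delta_j^2\le R^2/4$ and $\Delta=0$. It lies in the cut, and there (17) equals $-\rho M+O(p)$.

If the formula is unsatisfiable, the signs of any $y$ falsify some clause. The three coordinates of that clause have absolute values summing to at most $1+\Delta$. Hence $\sum_v|y_v|\le(p-2)(1+\Delta)$, and (17) is at least $\rho M-O(p)$ on the whole cut.

Let $B$ be the event realising $g_1+g_2$, and let $A\subseteq B$ be the part where $g_1$ is selected. Since $\rho M\ge p^2/2$, equation (14) shows that $\underline P(A|B)$ tends to 0 in the first case and to 1 in the second.

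Finally, $b=O(p^7d)$, and the program with coins has $b\,p^{O(1)}$ nodes. So, for large $p$, we have $m\le d\,p^{c}$ with $c$ independent of $K$. A large $K$ gives $d/2\ge m^{1-\varepsilon}$. □

**Proof of Theorem 7.** We prove (5) by induction on $m$, the case $m=0$ being trivial. By adding a constant and letting it tend to zero, we may assume $f>0$. By continuity, the infimum may be restricted to strictly positive quantifications.

Write $\mathbf x=(\mathbf y,x)$, where $x$ is the state of $X_m$, and let $\pi=\pi(\mathbf y)$ be the state of its parents. Let $n(\pi,x)$ and $n(\pi)$ be the corresponding counts. Removing $X_m$ leaves a perfect network, with normalised likelihood $lik'$. Fix a strictly positive quantification $\theta'$ of it, and define

$$\bar f(\mathbf y):=\sum_x\theta_0(x|\pi)f(\mathbf y,x),\quad g(\pi,x):=\sum_{\mathbf y:\,\pi(\mathbf y)=\pi}P_{\theta'}(\mathbf y)f(\mathbf y,x),\quad \bar g(\pi):=\sum_x\theta_0(x|\pi)g(\pi,x).$$

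Consider the distribution

$$P(\mathbf y,x):=\frac1Z\,P_{\theta'}(\mathbf y)\,\frac{n(\pi,x)}{d\,g(\pi,x)},$$

where $Z$ is the normalising constant. It is a limit of distributions of the form (10), so by compactness it equals $P_\theta$ for some $\theta\in\Theta$. We have $E_\theta(f)=1/Z$. The maximum likelihood of the full network is that of the smaller one times $\prod_{\pi,x}(n(\pi,x)/n(\pi))^{n(\pi,x)}$. Therefore

$$\frac{E_\theta(f)^d}{lik(\theta)}=\frac1{lik'(\theta')}\prod_{\pi,x}\Big(\frac{d\,g(\pi,x)}{n(\pi)}\Big)^{n(\pi,x)}.$$

Condition on the values of $X_1,\dots,X_{m-1}$ in the data. The values of $X_m$ are then independent, so the product has conditional expectation

$$\prod_{\pi:\,n(\pi)>0}\Big(\frac{d\,\bar g(\pi)}{n(\pi)}\Big)^{n(\pi)}\le\Big(\sum_\pi\bar g(\pi)\Big)^d=E_{\theta'}(\bar f)^d,$$

by the weighted arithmetic-geometric mean inequality. Thus the conditional expectation of the infimum in (5) is at most $\inf_{\theta'}E_{\theta'}(\bar f)^d/lik'(\theta')$. The induction hypothesis, applied to $\bar f$, proves (5).

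Put $\mu:=E_{\theta_0}(f)$. The same conditioning shows by induction that $\mathbb E[F(\hat\theta)]=\mu$. Indeed, $P_{\hat\theta}$ uses only rows with positive count, and the relative frequencies in such rows are conditionally unbiased. If $\mu=0$, then $L(f)=0$ almost surely. Suppose $\mu>0$, and define

$$H(t):=\inf_{\theta:\,lik(\theta)>0}\big\{t\log(F(\theta)/\mu)+\ell(\theta)\big\},\qquad0<t\le d.$$

Apply (5) to $1-t/d+(t/d)f/\mu$, and use $u^{t/d}\le1-t/d+(t/d)u$. This gives

$$\mathbb E\big[e^{H(t)}\big]\le1. \tag{18}$$

Now assume $L(f)>\mu$. The convex program of Theorem 1 is strictly feasible, so it has a Lagrange multiplier $\lambda\ge0$. That is, for all $w$,

$$\log F(w)+(1/d+\lambda)(\ell(w)-\kappa)\ge\log L(f).$$

Hence $H(t)\ge\kappa$ for $t:=(1/d+\lambda)^{-1}\le d$.

If $t\le1$, evaluating at $\hat\theta$ gives $F(\hat\theta)\ge\mu/\alpha$. By Markov's inequality, this event has probability at most $\alpha$.

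If $t>1$, let $t'$ be the largest number of the form $e^{j/\kappa}$, $j=0,1,\dots$, not exceeding $t$. Since $\ell\ge0$,

$$H(t')\ge(t'/t)H(t)\ge\kappa e^{-1/\kappa}\ge\kappa-1.$$

There are at most $1+\kappa\log d$ possible values of $t'$. For each of them, (18) shows that this event has probability at most $e\alpha$. The total is at most $\alpha+e\alpha(1+\kappa\log d)$, which proves (6). □
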